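\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Minimax estimation of heavy-tailed $s$-concave and quasi-concave multivariate densities, without choosing $s$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $s$-concave densities with $s<0$ extend the log-concave model to heavy tails, at the price of an index $s$ that has to be chosen. We determine what this choice costs. For every dimension $d\ge2$, sample size $n$ and $s\le0$, we find the minimax total variation risk up to a factor that depends on none of the three. Write $s=-1/(d+\nu)$. The risk is of order $n^{-2/(d+4)}$ for $\nu\ge1$. As $\nu$ decreases, it grows like $\nu^{-1/(d+4)}$ until it reaches $n^{-2/(d+5)}$, and from then on only like a power of $\log(1/\nu)$. For $s\le-1/d$, it does not tend to zero. We also treat densities that merely have convex superlevel sets. If the supremum times the volume of the support is at most $M$, where $M\ge2$, the minimax risk is of order $1\wedge(n^{-1}\log M)^{2/(d+5)}$. This extends a univariate theorem of Birg\'e. One estimator, which is given neither $s$ nor $M$, attains all of these rates and is robust to misspecification. It is piecewise constant, and we do not give an efficient algorithm for it.
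\end{abstract}

\section{Introduction}

Shape constraints allow a density to be estimated nonparametrically without the selection of a bandwidth. In several dimensions, the best understood constraint is log-concavity, whose maximum likelihood estimator (MLE) was introduced in \cite{CSS} and whose minimax theory was developed in \cite{KS,DKS,KDR}. A log-concave density has exponentially light tails, however. This has led to the study of the larger classes of $s$-concave densities \cite{KM,SW,HW}, which tend, as $s\to-\infty$, towards the weakest constraint of this type: that the superlevel sets be convex.

Chen, Mazumder and Samworth \cite{CMS} developed smoothing algorithms for the log-concave MLE and extended them to $s$-concave estimators, covering every $s>-1$. They point out that negative $s$ is the statistically useful range, and that the literature does not say which value to take. The index has thus become a tuning parameter. To choose it, one needs to know how much accuracy is lost when $s$ is decreased, how far it can be decreased before estimation becomes impossible, and whether the data can make the choice at no cost. We answer these three questions for total variation loss in dimensions $d\ge2$.

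To state the answers, let $\mathcal C_d$ be the set of proper, lower semi-continuous, coercive convex functions on $\R^d$. Let $\cP_0$ consist of the densities $e^{-\varphi}$ with $\varphi\in\mathcal C_d$. For $s<0$, let $\cP_s$ consist of the densities $\varphi^{1/s}$ with $0\le\varphi\in\mathcal C_d$. These classes grow as $s$ decreases. For $-1/d<s<0$, put
\[
\nu=\nu(s):=1\wedge(-1/s-d),
\]
and set $\nu(0):=1$. The $t$ density with $\nu$ degrees of freedom belongs to $\cP_{-1/(d+\nu)}$, so $\nu(s)<1$ means that tails heavier than Cauchy are permitted. A density is \emph{quasi-concave} if it is upper semi-continuous and its superlevel sets are convex. For $M\ge2$, define
\[
\cQ_M:=\bigl\{p\text{ quasi-concave}:\ (\sup p)\cdot\vol\{p>0\}\le M\bigr\}.
\]
All of these classes are affine invariant. The minimax risk of a class $\cP$ is
\[
R_n(\cP):=\inf_{\tilde p}\sup_{p\in\cP}\E_p\,\TV(\tilde p,p),
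\]
where the infimum is over estimators based on $n$ independent observations from $p$.

We prove that, for $d\ge2$ and $-1/d<s\le0$, the risk $R_n(\cP_s)$ is within a universal factor of $1\wedge r_n(\nu)$, where
\begin{equation}\label{eq:rate}
r_n(\nu):=\begin{cases}
n^{-2/(d+4)}\,\nu^{-1/(d+4)}&\text{if }\nu\ge n^{-2/(d+5)},\\[4pt]
\Bigl(\dfrac1n\log\dfrac{e}{\nu\, n^{2/(d+5)}}\Bigr)^{2/(d+5)}&\text{if }\nu< n^{-2/(d+5)}.
\end{cases}
\end{equation}
For $s\le-1/d$, no estimator is uniformly consistent. The exponent in the second line of \eqref{eq:rate} is that of the quasi-concave problem: $R_n(\cQ_M)$ is within a universal factor of $1\wedge(n^{-1}\log M)^{2/(d+5)}$.

The closest earlier result is due to Kur, Dagan and Rakhlin \cite{KDR}. For $s=0$, they obtained the rate $n^{-2/(d+4)}$ up to logarithms and factors depending on $d$. For $d=1$, Birg\'e \cite{Birge} found the risk $(n^{-1}\log M)^{1/3}$ for bounded unimodal densities on an interval, and univariate $s$-concave estimation is studied in \cite{DW,BHM}. Han \cite{Han} gave Hellinger rates for the multivariate $s$-concave MLE with $s$ and $d$ fixed, and Polonik \cite{Polonik} studied estimators with convex level sets. With $s$ fixed and $n\to\infty$, the second regime of \eqref{eq:rate} is not visible.

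In Section~\ref{sec:structure}, we regard a density as a nested family of convex bodies and bound the number of essentially different families. Section~\ref{sec:estimator} turns these bounds into a single estimator. Sections~\ref{sec:theory} and~\ref{sec:beyond} give its risk, with matching lower bounds, for $\cP_s$ and $\cQ_M$ respectively. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation:} Throughout, $d\ge2$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $\TV(p,p'):=\frac12\int|p-p'|$. If a convex body $K$ has $0$ in its interior, then $g_K(x):=\inf\{t>0:x\in tK\}$ is its gauge and $K^\circ$ its polar. A partition has \emph{cost} $\ell$ if it has at most $e^\ell$ cells. Costs add when partitions are refined.

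\section{Understanding the structure of the classes}\label{sec:structure}

\subsection{A single level set}

The entropy of convex bodies has order $\eps^{-(d-1)/2}$ in fixed dimension \cite{Bron}. To obtain universal constants in the risk, we need the following version, whose constant is only exponential in $d$.

\begin{theorem}\label{thm:bodies}
Let $L\subset\R^d$ be a convex body, $A\ge2$ and $\eps\in(0,1]$. The convex bodies $K\subseteq L$ with $\vol K\ge\vol L/A$ admit a partition of cost $(C/\eps)^{(d-1)/2}+C^d\log A$ with the following properties. Any $K,K'$ in the same cell satisfy $\vol(K\triangle K')\le\eps\vol K$, and all members of that cell lie in one convex body of volume at most $4^d\vol K$.
\end{theorem}

Approximation by inscribed polytopes does not give this. It can achieve a dilation error $\delta$ with $(C/\delta)^{(d-1)/2}$ vertices \cite{NNR}, but a volume error $\eps$ calls for $\delta\asymp\eps/d$. Our proof uses Nesterov smoothing \cite{Nesterov}, which is the computational device of \cite{CMS}, for a different purpose. We encode a smoothed conjugate of the gauge, with an optimal transport potential as the prox-function.

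\subsection{Families of level sets}

For nested bodies, the term $\log A$ is paid only once.

\begin{cor}\label{cor:nested}
Let $L\subset\R^d$ be a convex body, $A\ge2$ and $\delta_1,\dots,\delta_N\in(0,1]$. The sequences $L\supseteq K_1\supseteq\dots\supseteq K_N$ of closed convex sets admit a partition of cost $\sum_i(C/\delta_i)^{(d-1)/2}+C^d\log A$, in each cell of which
\[
\vol(K_i\triangle K_i')\le\delta_i\vol K_i+2\vol L/A\qquad\text{for all }i.
\]
\end{cor}

It remains to decide how many level sets determine a density to accuracy $\eps$. Nestedness alone requires about $1/\eps$ of them for each doubling of the height. An $s$-concave density has more structure. After a known rescaling, its level sets form a decreasing family $K(u)$, where $u$ is a logarithmic distance from the mode. On a range of $u$ of length $U$, this family can be recovered from $1/\eps$ members by monotonicity, or from about $\sqrt{U/\eps}$ members by convexity. The mass can spread over a range of length $1/\nu$. Summing $\min(1/\eps,\sqrt{U/\eps})$ over dyadic $U\le1/\nu$ leads us to define
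\begin{equation}\label{eq:h}
h(\eps):=\eps^{-(d+1)/2}\times\begin{cases}\log\bigl(1+\sqrt{\eps/\nu}\bigr)&\text{for the class }\cP_{-1/(d+\nu)},\ \nu\in(0,1],\\ \log M&\text{for the class }\cQ_M,\ M\ge2.\end{cases}
\end{equation}

A \emph{step density of order $m$} is a density whose value is determined by the signs of $m$ affine functions. An \emph{affine image} of $p$ is a density $|\det T|\,p(T\cdot+\,b)$ with $T$ invertible.

\begin{proposition}\label{prop:nets}
Let $\cP$ be one of the classes in \eqref{eq:h}, and let $\eps\in(0,1/4]$. There is a set of at most $\exp\{C^dh(\eps)\}$ step densities, each of order at most $\exp\{C^dh(\eps)\}$, such that every $p\in\cP$ is within total variation distance $C\eps$ of an affine image of one of them.
\end{proposition}

\section{Constructing the estimator}\label{sec:estimator}

\subsection{Selection among affine orbits}

Pool the sets from Proposition~\ref{prop:nets} over $\eps=2^{-i}$, $i\ge2$, and over the classes with $\nu=2^{-j}$ or $M=2^j$, $j\ge1$. Give each step density a weight $\ell$ equal to $i+j$ plus the bound $C^dh(\eps)$ for its set. Then $\sum e^{-\ell}\le1$. Also, $\ell\le C^dh(\eps)$ with a larger $C$, since $i+j\le Ch(\eps)$; see \eqref{eq:hlower}.

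Let $\mathcal D$ be the countable family of affine images of these densities under maps with rational coefficients, each image inheriting its weight. Let $P_n$ be the empirical distribution of the data. For $f,f'\in\mathcal D$ and a sufficiently large universal constant $C_0$, define
\begin{gather*}
\Delta(f,f'):=\max_{D\in\{\{f>f'\},\,\{f'>f\}\}}\Bigl|\int_Df-P_n(D)\Bigr|,\qquad
\pen(f):=C_0\sqrt{\frac{d^3\{\ell(f)+\log n\}}{n}},\\
\Gamma(f):=\sup_{f'\in\mathcal D}\{\Delta(f,f')-\pen(f')\}+\pen(f).
\end{gather*}
Our estimator $\hat p_n$ is the first element, in a fixed enumeration of $\mathcal D$, that satisfies $\Gamma(\hat p_n)\le\inf\Gamma+1/n$.

\begin{proposition}\label{prop:oracle}
For observations from any density $p$ on $\R^d$,
\[
\E_p\,\TV(\hat p_n,p)\le\inf_{f\in\mathcal D}\{3\,\TV(p,f)+4\pen(f)\}+Cn^{-1/2}.
\]
\end{proposition}

\subsection{Related literature}

This is a penalized form of the minimum distance estimator of Yatracos \cite{Yat}; see also \cite{DL}. In log-concave problems, one usually standardizes the data by their mean and covariance and then uses a net. Here there may be no moments, and two typical observations may lie on very different scales. We therefore keep the affine map as a parameter and control it with the Vapnik--Chervonenkis inequality.

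\section{Theoretical analysis of the risk over $s$-concave classes}\label{sec:theory}

\begin{theorem}\label{thm:s}
Let $d\ge2$ and $n\ge1$.

\noindent(a) If $-1/d<s\le0$, then $R_n(\cP_s)\asymp1\wedge r_n(\nu(s))$. Moreover, for every density $p$ on $\R^d$,
\[
\E_p\,\TV(\hat p_n,p)\le\inf_{-1/d<s\le0}\Bigl\{3\inf_{f\in\cP_s}\TV(p,f)+C\,r_n(\nu(s))\Bigr\}.
\]

\noindent(b) If $s\le-1/d$, then $R_n(\cP_s)\ge c$.
\end{theorem}

Theorem~\ref{thm:s} has three consequences for the choice of $s$. First, heavy tails cost almost nothing. The class $\cP_{-1/(d+1)}$, which contains the Cauchy densities, has the same minimax risk as the log-concave class up to a universal factor, and so does every class with $\nu\ge2^{-d}$. Second, the threshold $-1/d$, below which the MLE fails to exist \cite{SW}, is a limit for every method. For example, the value $s=-1/2$ associated with the Hellinger estimator of \cite{KM} defines a class that cannot be estimated uniformly in any dimension $d\ge2$. Third, adaptation is free up to constants: $\hat p_n$ attains the best balance over $s$ between approximation error and minimax risk.

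\section{Beyond $s$-concave density estimation}\label{sec:beyond}

We now keep only the convexity of the level sets.

\begin{theorem}\label{thm:q}
For $d\ge2$, $n\ge1$ and $M\ge2$,
\[
R_n(\cQ_M)\asymp1\wedge\Bigl(\frac{\log M}{n}\Bigr)^{2/(d+5)}.
\]
Moreover, for every density $p$ on $\R^d$,
\[
\E_p\,\TV(\hat p_n,p)\le\inf_{M\ge2}\Bigl\{3\inf_{f\in\cQ_M}\TV(p,f)+C\Bigl(\frac{\log M}{n}\Bigr)^{2/(d+5)}\Bigr\}.
\]
\end{theorem}

For fixed $M$, passing from log-concavity to quasi-concavity therefore has the same effect on the rate as adding one dimension. By truncation, $\hat p_n$ is consistent at every quasi-concave density. For a fixed bounded quasi-concave density with a finite moment of some positive order, truncating at a radius polynomial in $n$ gives risk $O\{(n^{-1}\log n)^{2/(d+5)}\}$.

\begin{remark}
These results concern statistical risk only. The estimator $\hat p_n$ need not satisfy the shape constraint, and it is defined by an exhaustive search. Whether an efficiently computable estimator satisfies the same bounds is left open.
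\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BHM} Baraud, Y., Halconruy, H. and Maillard, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.
\bibitem{Birge} Birg\'e, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Ann. Statist.} 15.
\bibitem{Bron} Bronshtein, E. M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.
\bibitem{Caf} Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.
\bibitem{CMS} Chen, W., Mazumder, R. and Samworth, R. J. (2021). A new computational framework for log-concave density estimation. arXiv:2105.11387.
\bibitem{CSS} Cule, M., Samworth, R. and Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. \emph{J. Roy. Statist. Soc. B} 72.
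\bibitem{DL} Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\bibitem{DKS} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Learning multivariate log-concave distributions. arXiv:1605.08188.
\bibitem{DW} Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{Ann. Statist.} 44.
\bibitem{FGP} Fathi, M., Gozlan, N. and Prod'homme, M. (2020). A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59.
\bibitem{Han} Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.} 49.
\bibitem{HW} Han, Q. and Wellner, J. A. (2016). Approximation and estimation of $s$-concave densities via R\'enyi divergences. \emph{Ann. Statist.} 44.
\bibitem{KS} Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44.
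\bibitem{KM} Koenker, R. and Mizera, I. (2010). Quasi-concave density estimation. \emph{Ann. Statist.} 38.
\bibitem{KT} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.
\bibitem{KDR} Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\bibitem{NNR} Nasz\'odi, M., Nazarov, F. and Ryabogin, D. (2017). Fine approximation of convex bodies by polytopes. arXiv:1705.01867.
\bibitem{Nesterov} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Math. Program.} 103.
\bibitem{Pisier} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
\bibitem{Polonik} Polonik, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. \emph{Ann. Statist.} 26.
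\bibitem{Yat} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Besides textbook facts, we use two published theorems.

\emph{Caffarelli's contraction theorem} \cite{Caf,FGP}. Let $e^{-H}$ and $e^{-F}$ be densities on $\R^k$ with finite second moments, where $H$ is finite and $F$ may take the value $\infty$. If $|\cdot|^2/2-H$ and $F-|\cdot|^2/2$ are convex, then there is a convex $\Phi$ whose gradient is $1$-Lipschitz and pushes the first density forward to the second.

\emph{Milman's ellipsoid theorem} \cite[Chapter~7]{Pisier}. Every origin-symmetric convex body in $\R^d$ has an invertible linear image $S$ such that $S$ and $dS^\circ$ can each be covered by $C^d$ balls of radius $\sqrt d$.

\subsection{Auxiliary results on convex functions}

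In this subsection, $k\ge1$, $Q:=[-1,1]^k$, and $V\subset\R^k$ is an origin-symmetric convex body with $\sqrt kB\subseteq V$ and $\vol V\le A_0^k$. Constants may depend on $A_0$, which will later be universal. Note that $Q\subseteq V\subseteq C^kB$, and that at most $\{(b+1)A_0\}^k$ unit lattice cubes meet $bV$. Let $\cF$ be the set of convex $\phi:\R^k\to\R$ with all subgradients in $V$ and $|\phi(0)|\le A_0^k$. A \emph{window} is a function $\omega=e^{-F}$ that vanishes outside $Q$, has positive finite integral, and has $F-|\cdot|^2/2$ convex. Our aim is Lemma~\ref{lem:density}.

The first lemma is a uniform bound, obtained by the coding method of \cite{KT}.

\begin{lemma}\label{lem:sup}
For $t\in(0,1]$, $\cF$ has a partition of cost $(C/t)^{k/2}$ in whose cells $\sup_Q|\phi-\psi|\le tk$.
\end{lemma}

\begin{proof}
Put $G_\phi(y):=\max_{x\in Q}\{x\cdot y-|x|^2/2-\phi(x)\}$. This function is convex with $1$-Lipschitz gradient. If $x\in Q$ and $v\in\partial\phi(x)$, the maximum at $y=x+v\in2V$ is attained at $x$. Hence $\sup_Q|\phi-\psi|\le\sup_{2V}|G_\phi-G_\psi|$.

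On each of the $C^k$ unit cubes meeting $2V$, record the integers $\lfloor G_\phi/a^2\rfloor$ on the grid of spacing $a:=1/\lceil2/\sqrt t\rceil$, in lexicographic order. Their second differences along coordinate directions lie in $\{-1,0,1,2\}$. So each integer has at most four possible values given its predecessors, apart from $2^k$ initial integers, which have at most $C^k/a^2$ values each. The cost is $(C/t)^{k/2}$. The multilinear interpolant of $G_\phi$ exceeds $G_\phi$ by between $0$ and $ka^2/8$. Functions with the same record therefore satisfy $|G_\phi-G_\psi|\le a^2+ka^2/8\le tk$ on $2V$.
\end{proof}

Define $H(y):=\min_z\{kg_V(z)+|y-z|^2/2\}$, and let $\varrho$ be the density proportional to $e^{-H}$. Then $|y|^2/2-H$ is convex, $|\nabla H|\le\sqrt k$ and $kg_V-k/2\le H\le kg_V$. Moreover,
\begin{equation}\label{eq:source}
H(y+\sigma v)\le H(y)+\sigma k\quad(v\in V,\ \sigma\ge0),\qquad\int_{\R^k\setminus bV}\varrho\le(2\sqrt e)^ke^{-bk/2}.
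\end{equation}
The second bound holds because $kg_V$ has a Gamma$(k,1)$ law under the density proportional to $e^{-kg_V}$. Write $\|\cdot\|_q$ for the norm of $L^q(\varrho)$.

\begin{lemma}\label{lem:halve}
Let $q\in[2,2k]$ and $r,\kappa>0$. Let $\mathcal S$ be a set of Lipschitz functions on $\R^k$ whose pairwise differences $W$ satisfy
\[
\|W\|_q\le r,\qquad\|\nabla W\|_q\le\kappa\sqrt k\,r/q,\qquad\sup|W|\le kr/q.
\]
Then $\mathcal S$ has a partition of cost $\{C(1+\kappa)\}^k$ into sets of $L^q(\varrho)$-diameter at most $r/16$.
\end{lemma}

\begin{proof}
The hypotheses extend to the convex hull of $\mathcal S$. Suppose that a subset of $\mathcal S$ lies within distance $a\in[r/32,r]$ of a point $G_0$ of this hull. We split it, at cost $\{C(1+\kappa)\}^k$, into sets with the same property and with $a^2$ replaced by $a^2\{1-1/(64q)\}$. Repeating this $Cq$ times proves the lemma.

The elements within distance $a/2$ of $G_0$ form one cell. For any other $G$, put
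\[
f:=(G-G_0)/\|G-G_0\|_q,\qquad w:=\sgn(f)|f|^{q/2}\sqrt\varrho.
\]
Then $w$ is a unit vector in $L^2(\R^k)$. By H\"older's inequality,
\[
\|\nabla w\|_{L^2}\le\tfrac q2\|\nabla f\|_q+\tfrac12\sqrt k\le(32\kappa+1)\sqrt k.
\]
Since $|f|^q\le(64k/q)^q\le e^{64k}$, \eqref{eq:source} shows that $w$ has norm at most $1/32$ outside $bV$, for a large constant $b$. On each unit cube meeting $bV$, expand $w$ in the cosine basis and keep the frequencies $j\in\mathbb N_0^k$ with $|j|\le C(1+\kappa)\sqrt k$. By the gradient bound, the discarded terms have total norm at most $1/32$. Thus $w$ is within $1/16$ of the unit ball of a fixed space of dimension $\{C(1+\kappa)\}^k$. A volumetric covering gives a partition of the stated cost in whose cells $\|w-w'\|_{L^2}\le1/4$.

For $\theta\in(0,1]$ and real $z$, we have $\sgn(z)|z|^\theta\ge1-2|1-z|$. Taking $\theta=2/q$ and $z=w'/w$ shows that, within a cell,
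\[
\int\sgn(f)|f|^{q-1}f'\varrho\ge1-2\int|w||w-w'|\ge\tfrac12.
\]
Fix $G'$ in the cell and move the centre to $G_0+\delta(G'-G_0)$, where $\delta:=1/(8q)$. The second derivative of $t\mapsto\|X+tY\|_q^2$ is at most $2(q-1)\|Y\|_q^2$. So the squared distance from any member of the cell to the new centre is at most $a^2(1-\delta/4+q\delta^2)=a^2\{1-1/(64q)\}$.
\end{proof}

Let $\mu$ be a probability measure whose density is a window. Caffarelli's theorem gives a convex $\Phi$ whose $1$-Lipschitz gradient pushes $\varrho$ to $\mu$. Its conjugate $\Phi^*$ is $1$-strongly convex and is infinite outside $Q$. For $u\ge0$ and $\phi\in\cF$, define
\[
G^u_\phi(y):=\max_{x\in Q}\{x\cdot y-\Phi^*(x)-u\phi(x)\}.
\]
Up to scaling, this is the Nesterov smoothing of the conjugate of $\phi$. The maximizer is $\nabla G^u_\phi(y)$, which is $1$-Lipschitz in $y$. The next lemma shows that closeness of two such functions forces closeness of their gradients.

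\begin{lemma}\label{lem:smooth}
Let $\phi,\psi\in\cF$ and $W^u:=G^u_\phi-G^u_\psi$. For $q\ge2$, $u\ge0$ and $0<\sigma\le q/k$,

\noindent(a) $\|W^u\|_q\le e\|W^{u+\sigma}\|_q$;

\noindent(b) $\|\nabla W^u\|_q^2\le2e(u/\sigma)\|W^{u+\sigma}\|_q$;

\noindent(c) $\|\phi-\psi\|_{L^q(\mu)}\le e\|W^\sigma\|_q/\sigma$.
\end{lemma}

\begin{proof}
Write $f:=\psi-\phi$, $x_\phi:=\nabla G^u_\phi(y)$ and $x_\psi:=\nabla G^u_\psi(y)$. Comparing the two strongly concave objectives at these points gives
\begin{equation}\label{eq:strong}
uf(x_\psi)\le W^u(y)\le uf(x_\phi),\qquad|\nabla W^u(y)|^2\le u\{f(x_\phi)-f(x_\psi)\}.
\end{equation}
In particular, $G^u_\phi$ and its gradient depend continuously on $\phi$ in the uniform norm. Mollification keeps the gradients in $V$, so we may assume that $\phi$ and $\psi$ are smooth.

Put $v:=\nabla\psi(x_\phi)$ and $S_1(y):=y+\sigma v$. Then
\begin{align*}
G_\phi^{u+\sigma}(S_1y)&\ge G^u_\phi(y)+\sigma\{v\cdot x_\phi-\phi(x_\phi)\},\\
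G_\psi^{u+\sigma}(S_1y)&\le G^u_\psi(y)+\sigma\{v\cdot x_\phi-\psi(x_\phi)\},
\end{align*}
where the second line holds because $x_\phi$ maximizes $v\cdot x-\psi(x)$. Subtract, and argue symmetrically with $S_2(y):=y+\sigma\nabla\phi(x_\psi)$, to obtain
\begin{equation}\label{eq:shift}
\sigma f(x_\phi)\le W^{u+\sigma}(S_1y)-W^u(y),\qquad\sigma f(x_\psi)\ge W^{u+\sigma}(S_2y)-W^u(y).
\end{equation}

The Lipschitz map $S_1$ is injective. Indeed, if $S_1y=S_1y'$ and $x,x'$ are the corresponding maximizers, then
\[
|x-x'|^2\le(y-y')\cdot(x-x')=-\sigma\{\nabla\psi(x)-\nabla\psi(x')\}\cdot(x-x')\le0,
\]
so $x=x'$ and hence $y=y'$. Its Jacobian $\det(I+\sigma\nabla^2\psi\,\nabla^2G^u_\phi)$ is at least $1$ almost everywhere, since a product of two positive semidefinite matrices has nonnegative eigenvalues. The same holds for $S_2$. By \eqref{eq:source} and a change of variables,
\begin{equation}\label{eq:push}
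\int(Z\circ S_i)\,\varrho\le e^{\sigma k}\int Z\varrho\le e^q\int Z\varrho\qquad\text{for all }Z\ge0.
\end{equation}

Now \eqref{eq:strong} and \eqref{eq:shift} give $(W^u)_+\le(W^{u+\sigma})_+\circ S_1$ and $(W^u)_-\le(W^{u+\sigma})_-\circ S_2$, so (a) follows from \eqref{eq:push}. They also give $|\nabla W^u|^2\le(u/\sigma)(W^{u+\sigma}\circ S_1-W^{u+\sigma}\circ S_2)$, which yields (b). When $u=0$, we have $W^0=0$, and $x_\phi=x_\psi=\nabla\Phi(y)$ has law $\mu$. Then \eqref{eq:shift} and \eqref{eq:push} give (c).
\end{proof}

\begin{lemma}\label{lem:exp}
For $\mu$ as above and $t\in(0,1]$, $\cF$ has a partition of cost $(C/t)^{k/2}$ in whose cells $\int e^{|\phi-\psi|/t}\,d\mu\le2$.
\end{lemma}

\begin{proof}
Let $N$ be the least integer with $4^{-N}\le t/(4e^2)$, and fix an integer $q\in[2,2k]$. For $j=-\lceil\log_4k\rceil,\dots,N$, put
\[
u_j:=(q/k)(2-2^{j-N}),\qquad r_j:=4^{-j}q^2/k.
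\]
We construct successive refinements in whose cells
\[
\sup_Q|\phi-\psi|\le k\,(1\wedge4^{-j}),\qquad\|W^{u_j}\|_q\le r_j.
\]
Lemma~\ref{lem:sup} supplies the first condition at every stage. At the initial stage, it implies the second, since $|W^{u_j}|\le2q\le r_j$.

Consider a cell at stage $j<N$, and put $r:=er_j$. Lemma~\ref{lem:smooth}, with $\sigma=u_j-u_{j+1}=(q/k)2^{j-N}$, gives
\[
\|W^{u_{j+1}}\|_q\le r,\qquad\|\nabla W^{u_{j+1}}\|_q^2\le2^{N-j+2}r.
\]
Also, $\sup|W^{u_{j+1}}|\le2q4^{-j}\le kr/q$. So Lemma~\ref{lem:halve} applies with $\kappa^2=2^{N+j+1}$, and reduces the diameter to $r/16\le r_{j+1}$. The costs sum to at most $C^k2^{Nk}\le(C/t)^{k/2}$.

At the last stage, Lemma~\ref{lem:smooth}(c) gives $\|\phi-\psi\|_{L^q(\mu)}\le eq4^{-N}$. Take the common refinement over $q=2,\dots,2k$. For $q>2k$, the same inequality follows from the uniform bound. Hence $\|\phi-\psi\|_{L^q(\mu)}\le qt/(2e)$ for every integer $q\ge1$, and we sum the exponential series.
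\end{proof}

\begin{lemma}\label{lem:density}
For any window $\omega$ and $\eps\in(0,1]$, $\cF$ has a partition of cost $(C/\eps)^{k/2}$ in whose cells $\int\omega|e^{-\phi}-e^{-\psi}|\le\eps\int\omega e^{-\psi}$.
\end{lemma}

\begin{proof}
Let $\mu_\psi$ be the probability measure with density proportional to $\omega e^{-\psi}$, which is again a window. Call a cell \emph{$a$-tight} if it has a member $\psi_0$ with $\int e^{2|\phi-\psi_0|}d\mu_{\psi_0}\le e^a$ for all its members $\phi$. For $\psi$ in such a cell, Jensen's inequality gives $\int e^{\psi_0-\psi}d\mu_{\psi_0}\ge e^{-a/2}$. Hence
\begin{equation}\label{eq:ratio}
\|d\mu_\psi/d\mu_{\psi_0}\|_{L^2(\mu_{\psi_0})}\le e^a.
\end{equation}
Refine the cell by Lemma~\ref{lem:exp}, with $\mu=\mu_{\psi_0}$ and $t=1/8$. In a new cell, \eqref{eq:ratio} and the Cauchy--Schwarz inequality give $\int e^{4|\phi-\psi|}d\mu_\psi\le\sqrt2e^a$. So the new cells are $(a/2+\frac14\log2)$-tight. Lemma~\ref{lem:sup} provides $2k$-tight cells to start from. After $\lceil\log_2(4k)\rceil$ rounds, of total cost $C^k$, all cells are $1$-tight.

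Refine once more with $t=\eps/8$. Since $e^z-1\le2te^{z/(2t)}$ for $z\ge0$, \eqref{eq:ratio} gives $\int|e^{\psi-\phi}-1|\,d\mu_\psi\le2\sqrt2et\le\eps$ in each cell.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:bodies} and Corollary~\ref{cor:nested}}

\begin{proof}[Proof of Theorem~\ref{thm:bodies}]
\textbf{Step 1: a coarse approximation.} By John's theorem, we may assume that $B\subseteq L\subseteq dB$. The average of $\vol\{K\cap(2x-K)\}$ over $x\in K$ is $2^{-d}\vol K$. So for some $x_0$, the symmetric body $S:=(K-x_0)\cap(x_0-K)\subseteq dB$ has at least this volume. It therefore contains $rB$, where $r:=A^{-1}(Cd)^{-d}$.

Let $\Lambda:=(r/(8\sqrt d))\mathbb Z^d$, choose $x_1\in\Lambda\cap(x_0+S/2)$, and put $\tilde K:=K-x_1\supseteq S/2$. Take a maximal subset of $\frac34\tilde K$ whose differences lie outside $S/8$. By volume, it has at most $32^d$ points. Round them to $\Lambda$, and let $K_0$ be the convex hull of the result. Then $K_0\subseteq\frac34\tilde K+S/8\subseteq\tilde K$, and $\frac34\tilde K\subseteq K_0+S/4\subseteq K_0+\frac12\tilde K$. Consequently,
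\[
K_0\subseteq K-x_1\subseteq4K_0,\qquad\vol S_0\ge16^{-d}\vol K_0,\quad\text{where }S_0:=K_0\cap(-K_0).
\]
Recording $(x_1,K_0)$ costs $C^d\log A$, and $x_1+4K_0$ is the required outer body.

Fix this record and translate $x_1$ to $0$. Apply Milman's theorem to $S_0$, and note that $C^d$ translates of $S_0$ cover $K_0$. After a linear map, $K_0$ and $dS_0^\circ$ are each covered by $C^d$ balls of radius $\sqrt d$. In particular, $C^{-d}B\subseteq K_0\subseteq C^dB$.

\medskip\noindent\textbf{Step 2: reduction to hyperplanes.} Let $F$ range over the facets of $[-1,1]^d$, and let $I(x)$ be the interval between $g_K(x)$ and $g_{K'}(x)$. Then
\[
\vol(K\triangle K')=\sum_F\int_F\int_{I(x)}z^{-d-1}\,dz\,dx.
\]
With $\chi(z):=z^{d+1}e^{-dz}$, we have for $\lambda>0$ and measurable $F'\subseteq F$ that
\begin{equation}\label{eq:slice}
\lambda\int_{\lambda F'}|e^{-dg_K}-e^{-dg_{K'}}|=d\int_{F'}\int_{I(x)}\chi(\lambda z)\,z^{-d-1}\,dz\,dx.
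\end{equation}
Let $\lambda_i:=e^{i/\sqrt d}$ for $i\in\mathbb Z$. From $e^d\chi(e^\tau)=\exp\{\tau-d(e^\tau-1-\tau)\}$, we see that $\sum_i\chi(\lambda_iz)\le Ce^{-d}$ for all $z>0$. We also see that $\chi(\lambda_iz)\ge ce^{-d}$ for an index $i$ with $\lambda_iz\in[e^{-1/\sqrt d},1]$. If $z\in I(x)$, this index has $\lambda_ix\in D:=\{1/e\le g_{K_0}\le4\}$. Using \eqref{eq:slice}, and its analogue with $g_{K'}=\infty$, we obtain
\begin{align}
c\,de^{-d}\vol(K\triangle K')&\le\sum_{F,i}\lambda_i\int_{\lambda_iF\cap D}|e^{-dg_K}-e^{-dg_{K'}}|,\label{eq:s1}\\
\sum_{F,i}\lambda_i\int_{\lambda_iF}e^{-dg_K}&\le C\,de^{-d}\vol K.\label{eq:s2}
\end{align}

\medskip\noindent\textbf{Step 3: windows.} Identify the hyperplane containing $\lambda_iF$ with $\R^k$, where $k=d-1$. The functions
\[
\omega_z(x):=\one_{\lambda_iF}(x)\prod_{l=1}^k(1-|x_l-z_l|)_+,\qquad z\in\mathbb Z^k,
\]
sum to $\one_{\lambda_iF}$. Each one with positive integral is a translate of a window. By Step~1, there are at most $C^d$ triples $(F,i,z)$ for which the support of $\omega_z$ meets $D$.

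Let $V$ be the sum of $\sqrt kB$ and the projection of $dS_0^\circ$ onto $\R^k$, so that $\vol V\le C^k$. The subgradients of $g_K$ lie in $K^\circ\subseteq S_0^\circ$. For each of the above triples, the restriction of $dg_K$ to the hyperplane, recentred at $z$, therefore belongs to $\cF$ with a universal $A_0$. Apply Lemma~\ref{lem:density} to every triple and take the common refinement. The cost is $(C/\eps)^{(d-1)/2}$. By \eqref{eq:s1} and \eqref{eq:s2}, $\vol(K\triangle K')\le C\eps\vol K$ in each cell, and it remains to rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
Let $J:=\lceil\log_2A\rceil$, $j_0:=0$ and $j_i:=J\wedge\lfloor\log_2(\vol L/\vol K_i)\rfloor$. Record this nondecreasing sequence, which has at most $2^{N+J}$ possible values. If $j_i=J$, then $\vol K_i\le\vol L/A$ and nothing more is needed.

Encode the remaining $K_i$ in order, by Theorem~\ref{thm:bodies} with accuracy $\delta_i$. As the containing body, use $L$ when $i=1$, and otherwise the outer body of the cell of $K_{i-1}$. Its volume is at most $4^d2^{j_i-j_{i-1}+1}\vol K_i$. Step $i$ thus costs $(C/\delta_i)^{(d-1)/2}+C^d(j_i-j_{i-1})$, and the second terms telescope.
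\end{proof}

\subsection{Proof of Proposition~\ref{prop:nets}}

\textbf{Part 1: the class $\cQ_M$.} After an affine map, $\{p>0\}$ has volume $1$ and lies in a fixed ball $L$ of volume $d^d$. Then $p\le M$. Let $y_i:=(1+\eps)^i-1$ and $K_i:=\{p\ge y_i\}$, for the $N\le C\eps^{-1}\log M$ indices $i\ge1$ with $y_i\le M$. The function $\bar p:=\sum_i(y_i-y_{i-1})\one_{K_i}$ satisfies $0\le p-\bar p\le\eps(1+p)\one_{\{p>0\}}$, so $\int|p-\bar p|\le2\eps$. Corollary~\ref{cor:nested}, with $\delta_i=\eps$ and $A=Md^d/\eps$, gives a partition of cost $C^dh(\eps)$ in whose cells $\int|\bar p-\bar p'|\le3\eps$.

Choose one $p$ from each cell. Put each $K_i$ of positive volume in John's position, and replace it by the union of the grid cubes of side $c\eps/d^2$ that meet it. This adds at most $\eps\vol K_i$ to its volume and uses at most $Cd^4/\eps$ hyperplanes. Discard the other $K_i$ and normalize. We obtain a step density within $C\eps$ of $p$, of order at most
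\begin{equation}\label{eq:order}
Cd^4\eps^{-2}\log M.
\end{equation}

\medskip\noindent\textbf{Part 2: the class $\cP_{-1/(d+\nu)}$.} By concavity of the logarithm and $d\ge2$,
\begin{equation}\label{eq:hlower}
h(\eps)\ge\eps^{-1}\log(1+\nu^{-1/2})\ge c\log\{e/(\eps\nu)\}.
\end{equation}

\emph{The rescaled level sets.} Let $p=\varphi^{-d-\nu}$. Integrability forces $\min\varphi>0$, so after a translation and a dilation, $\varphi(0)=\min\varphi=1$. For $u\in\R$, define
\[
K(u):=e^{-u}\{\varphi\le1+e^u\},\qquad v(u):=\vol K(u),\qquad\kappa(u):=\frac{(d+\nu)e^{(d+1)u}}{(1+e^u)^{d+\nu+1}}.
\]
By convexity, $K(u)$ decreases with $u$. The layer-cake formula reads
\begin{equation}\label{eq:cake}
p=\int_\R e^{-du}\kappa(u)\one_{e^uK(u)}\,du.
\end{equation}
So $w:=\kappa v$ is a probability density, and two densities normalized in this way satisfy
\begin{equation}\label{eq:L1}
\int|p-\tilde p|\le\int_\R\kappa(u)\vol\{K(u)\triangle\tilde K(u)\}\,du.
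\end{equation}
Markov's inequality gives $v(u)\le e^{-du}(1+e^u)^{d+\nu}$, and hence $w(u)\le(d+1)e^u$. Also,
\begin{equation}\label{eq:kappa}
(\log\kappa)'(u)\le2d\,(1\wedge e^{-u})-\nu.
\end{equation}
As $v$ is nonincreasing, $w(u+t)\le e^{2-\nu t}w(u)$ for $u\ge\log d$ and $t\ge0$. Writing
\[
\tau(u):=\max\{0,\ -u-\log d,\ \nu(u-\log d)\},
\]
we conclude that $\int_{\{\tau>t\}}w\le Ce^{-t}$ and $\int e^{\tau/2}w\le C$.

\emph{Blocks.} Divide $(-\infty,\log d]$ into blocks of length $1/d$. Divide $[\log d,\infty)$ into consecutive blocks of lengths $(2^j/d)\wedge(1/\nu)$, $j\ge0$. For a block $I=[u_I,u_I+U_I]$, put $\delta_I:=\eps e^{\tau(u_I)/2}$. Each block is at most twice as long as its left neighbour $I^-$, and $\tau$ varies by at most $1$ on it. By \eqref{eq:kappa}, $U_I\sup_I\kappa\le C\int_{I^-}\kappa$. Therefore
\begin{equation}\label{eq:blocks}
\sum_I\delta_IU_Iv(u_I)\sup_I\kappa\le C\eps,\qquad\sum_IU_I\sup_I\kappa\le Cd/\nu.
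\end{equation}
The blocks with $\delta_I>1$ carry $w$-mass at most $C\eps$. They contribute at most $C\eps$ to \eqref{eq:L1}, and we discard them.

\emph{Interpolation within a block.} Fix a direction, and let $r(t)$ be the radial function of $\{\varphi\le1+t\}$ in that direction. It is nonnegative, nondecreasing and concave. So $\rho(u):=e^{-u}r(e^u)$ and $a(u):=\rho(u)^d$ are nonincreasing. Furthermore,
\[
a'(u)+d\,a(u)=d\,\rho(u)^{d-1}r'(e^u)
\]
is nonincreasing and lies between $0$ and $d\,a(u)$. On $I$, the total variations of $a$ and $a'$ are thus at most $a(u_I)$ and $2d\,a(u_I)$. It follows that linear interpolation of $a$ with mesh $b$ has $L^1(I)$ error at most $a(u_I)\min(b,2db^2)$. This is at most $\delta_IU_Ia(u_I)$ if we divide $I$ into
\[
N_I:=\bigl\lceil\min\bigl(1/\delta_I,\sqrt{2dU_I/\delta_I}\bigr)\bigr\rceil
\]
equal parts. Integrating over directions, and writing $u_i$ for the grid points in $I$, we find
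\begin{equation}\label{eq:interp}
\int_I\vol\{K(u)\triangle\tilde K(u)\}\,du\le\delta_IU_I\{v(u_I)+\tilde v(u_I)\}+U_I\max_i\vol\{K(u_i)\triangle\tilde K(u_i)\}.
\end{equation}

\emph{Counting.} All retained blocks lie in $u\ge-\log(d/\eps^2)$. By the bound on $v$ and John's theorem, a volume-preserving linear map places all of their sets $K(u)$ in a fixed ball $L$ of volume $(Cd^2/\eps^2)^d$. Apply Corollary~\ref{cor:nested} to the sets at all grid points, with accuracy $\delta_I$ on $I$ and with $\vol L/A=\eps\nu/d$. By \eqref{eq:L1}, \eqref{eq:blocks} and \eqref{eq:interp}, the cells have diameter at most $C\eps$. By \eqref{eq:hlower}, $\log A\le C^dh(\eps)$. The rest of the cost is
\[
\sum_I(N_I+1)(C/\delta_I)^{(d-1)/2}\le C^d\eps^{-(d+1)/2}\sum_Ie^{-\tau(u_I)/4}\bigl(1\wedge\sqrt{\eps U_I}\bigr).
\]
In the last sum, the blocks to the left of $\log d$ contribute at most $Cd^2\sqrt\eps$. Those of doubling length contribute at most $C\log(1+\sqrt{\eps/\nu})$, and those of length $1/\nu$ at most $C(1\wedge\sqrt{\eps/\nu})$. So the total cost is $C^dh(\eps)$.

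Finally, choose one $p$ from each cell, restrict \eqref{eq:cake} to $u\le\log d+\nu^{-1}\log(C/\eps)$, and normalize. The result is within $\eps$ of $p$ and lies in $\cQ_M$ with $\log M\le Cd\nu^{-1}\log(d/\eps)$. By \eqref{eq:order} and \eqref{eq:hlower}, it is within $C\eps$ of a step density of the required order.\qed

\subsection{Proofs of Proposition~\ref{prop:oracle} and the upper bounds in Theorems~\ref{thm:s} and~\ref{thm:q}}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Any $m$ affine functions of $k$ variables have at most $(2m+1)^k$ sign patterns. Fix two of the pooled step densities $f_1,f_2$, with weights $\ell_1,\ell_2$. Each has order at most $e^{\ell_i}$, and so takes at most $(2e^{\ell_i}+1)^d$ values. Consider the sets
\[
\{x:t_1f_1(T_1x+b_1)>t_2f_2(T_2x+b_2)\}.
\]
Their traces on $n$ given points are determined by the signs of at most $ne^{Cd(\ell_1+\ell_2)}$ affine functions of the $2(d^2+d+1)$ parameters $(t_i,T_i,b_i)$. The number $\mathcal N$ of traces thus satisfies $\log\mathcal N\le Cd^3(\ell_1+\ell_2+\log n)$.

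Let $P$ be the law with density $p$. By the Vapnik--Chervonenkis inequality, the supremum of $|P_n-P|$ over these sets exceeds $t$ with probability at most $8\mathcal Ne^{-nt^2/32}$. Define
\[
Z:=\sup_{f,f'\in\mathcal D}\bigl[\,|(P_n-P)\{f>f'\}|-\pen(f)-\pen(f')\bigr]_+.
\]
If $C_0$ is large, a union bound over pairs gives $\pr(Z>t)\le e^{-nt^2/32}$. So $\E Z\le Cn^{-1/2}$.

Let $f\in\mathcal D$ and $\delta:=\TV(p,f)$. Then $\Gamma(f)\le\delta+2\pen(f)+Z$. Using the set $\{\hat p_n>f\}$,
\begin{align*}
\TV(\hat p_n,f)&\le\Delta(\hat p_n,f)+\pen(\hat p_n)+\pen(f)+Z+\delta\\
&\le\Gamma(\hat p_n)+2\pen(f)+Z+\delta\le2\delta+4\pen(f)+2Z+1/n.
\end{align*}
The triangle inequality completes the proof.
\end{proof}

Let $r$ denote $r_n(\nu)$ or $(n^{-1}\log M)^{2/(d+5)}$, according to the class, and put $m(\eps):=h(\eps)/\eps^2$ for $\eps>0$. Then
\begin{equation}\label{eq:balance}
m(r)\asymp n,\qquad m(a\eps)\le a^{-(d+4)/2}m(\eps)\quad\text{for }a\ge1.
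\end{equation}
To check the first statement, note that $r\le\nu$ in the first case of \eqref{eq:rate}. In the second case, $r/\nu=x\{\log(ex)\}^{2/(d+5)}$ with $x:=n^{-2/(d+5)}/\nu>1$, so $\log(1+\sqrt{r/\nu})\asymp\log(ex)$.

We have $\cP_s\subseteq\cP_{-1/(d+\nu(s))}$. Rounding $\nu$ down, or $M$ up, to one of the dyadic values used in $\mathcal D$ enlarges the class and changes $h$ by a bounded factor. Take a dyadic $\eps\in[C_1r,2C_1r]$, where $C_1$ is a large universal constant. If $\eps>1/4$, the claimed upper bounds are trivial. Otherwise, \eqref{eq:balance} gives $d^3C^dh(\eps)/n\le\eps^2$. Also, $r\ge cn^{-2/(d+4)}$, so $n\ge2^d$ and $d^3n^{-1}\log n\le Cn^{-2/3}\le C\eps^2$. The densities supplied by Proposition~\ref{prop:nets} therefore have penalty at most $C\eps$. Rational affine images are dense among all affine images, so Proposition~\ref{prop:oracle} gives both oracle inequalities.\qed

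\subsection{Proofs of the lower bounds in Theorems~\ref{thm:s} and~\ref{thm:q}}

In this subsection, $\eps$ is smaller than a suitable universal constant, and $\theta$ is uniform on the unit sphere. We perturb many level sets of a radial density independently. Each perturbation cuts caps from a ball, as in the lower bounds for a single body in \cite{Bron,KDR}.

\begin{lemma}\label{lem:caps}
There is a set $\mathcal G$ of gauges with $\log|\mathcal G|\ge(c/\eps)^{(d-1)/2}$ such that, for all distinct $g,g'\in\mathcal G$,
\[
1\le g(\theta)\le1+2\eps,\qquad\E\{g(\theta)-1\}^2\le C\eps^2/d^2,\qquad\pr\{g'(\theta)=1,\ g(\theta)\ge1+\eps/d\}\ge c.
\]
\end{lemma}

\begin{proof}
For a unit vector $z$, let $t:=1-\theta\cdot z$. Its density is proportional to $\{t(2-t)\}^{(d-3)/2}$, and the cap $\{t\le\eps\}$ has probability $a\le(2\eps)^{(d-1)/2}$. On this cap, the derivative of the log-density with respect to $\log t$ lies in $[d/4-1,d/2-1]$. Hence
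\[
x^{d/2}\le\pr(t\le x\eps\mid t\le\eps)\le x^{d/4}\qquad\text{for }x\in[0,1].
\]
So $\E(\eps-t)_+^2\le32a\eps^2/d^2$, and the inner cap $\{t\le\eps(1-1/d)\}$ has probability at least $a/2$.

Choose $J:=\lfloor1/(2a)\rfloor$ independent uniform centres $z_j$. Let $D_j$ be the part of the $j$th inner cap that lies in no other cap. Its expected measure is at least $a/4$. So, for some choice of centres, at least $J/8$ of the $D_j$ have measure at least $a/8$. By the Gilbert--Varshamov bound, there are $e^{cJ}$ sets $S$ of such indices with $|S\setminus S'|\ge cJ$ whenever $S\ne S'$. The gauges $g_S(x):=|x|\vee\max_{j\in S}x\cdot z_j/(1-\eps)$ have the stated properties.
\end{proof}

\paragraph{Reduction by Fano's inequality.} For $N\ge1$, there is a set of at least $|\mathcal G|^{N/4}$ words $\alpha=(g_1,\dots,g_N)\in\mathcal G^N$, any two of which differ in at least $N/2$ places. We will construct a density $p_0$ and functions $\tilde p_\alpha=(1-\delta_\alpha)p_0$, with $0\le\delta_\alpha\le1$, such that
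\begin{equation}\label{eq:fano}
\int\delta_\alpha^2p_0\le C\min(\eps,d\eps^2),\qquad\int(\tilde p_\alpha-\tilde p_\beta)_+\ge c\eps\quad\text{for all }\alpha\ne\beta.
\end{equation}
Their normalizations $p_\alpha$ have $\chi^2$-divergence at most $Cd\eps^2$ from $p_0$. They are also $c\eps$-separated in total variation, as is seen by applying \eqref{eq:fano} with $\int\tilde p_\alpha\le\int\tilde p_\beta$. If all $p_\alpha$ belong to $\cP$, Fano's inequality gives
\begin{equation}\label{eq:fano2}
R_n(\cP)\ge c\eps\qquad\text{whenever }n\le c^dN\eps^{-(d+3)/2}.
\end{equation}
It is enough to achieve $N\ge c^d\eps^{-1}\log M$ for $\cQ_M$, and $N\ge c^d\eps^{-1}\log(1+\sqrt{\eps/\nu})$ for $\cP_s$. Then \eqref{eq:fano2} applies whenever $n\le c^dm(\eps)$, which by \eqref{eq:balance} holds for $\eps=c(1\wedge r)$.

\paragraph{The class $\cQ_M$.} Let $N:=1+\lfloor\log M/(4\eps d)\rfloor$ and $t_i:=e^{-2\eps(i-1)}$, and define
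\[
\tilde p_\alpha:=\frac1{2\vol B}\Bigl(\one_B+\frac1N\sum_{i=1}^Nt_i^{-d}\one_{\{g_i\le t_i\}}\Bigr).
\]
Let $p_0$ be given by the same formula with every $g_i$ equal to $|\cdot|$. Since $t_{i+1}B\subseteq\{g_i\le t_i\}\subseteq t_iB$, the function $\tilde p_\alpha$ is quasi-concave, and its $N$ perturbations lie in disjoint shells. Lemma~\ref{lem:caps} gives $\int\delta_\alpha p_0\le C\eps$ and the separation in \eqref{eq:fano}. In the $i$th shell,
\[
\delta_\alpha\le\frac{t_i^{-d}}{N+\sum_{l\le i}t_l^{-d}}\le\frac{t_i^{-d}}{N+(t_i^{-d}-1)/(2\eps d)}\le C\eps d,
\]
because $N\ge c/(\eps d)$. This proves \eqref{eq:fano}. Finally, $\sup p_\alpha\cdot\vol B\le\sqrt M/(1-C\eps)\le M$. The proof of Theorem~\ref{thm:q} is complete.

\paragraph{A family of convex functions.} Let $\gamma\in(0,1]$, $a_i:=e^{(i-1)\gamma}$ and $0<t_1<\dots<t_{N+1}$. Let $f(t)=\max_{i\le N}(a_it-b_i)$ be the convex function that equals $t$ on $[0,t_2]$ and has slope $a_i$ on the \emph{zone} $[t_i,t_{i+1}]$. Then $b_i\ge0$. The \emph{core} of a zone is its middle third on the logarithmic scale. Define the convex function
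\[
f_\alpha(x):=\max_{i\le N}\{a_ig_i(x)-b_i\}\ge f(|x|).
\]
Assume that $N=1$, or that
\begin{equation}\label{eq:zones}
\gamma\ge4\eps\quad\text{and}\quad\log(t_{i+1}/t_i)\ge12\eps/\gamma\ \text{ for all }i.
\end{equation}
At radius $t$, the perturbation raises the $i$th term by at most $2\eps a_it$. On the other hand, $f(t)-(a_it-b_i)$ is at least $\gamma a_i(t-t_{i+1})$ if $i<N$, and at least $\gamma a_i(t_i-t)/2$ if $i>1$. So, after extending the first and last zones to $0$ and $\infty$, the $i$th term can exceed $f$ only within logarithmic distance $4\eps/\gamma$ of zone $i$. It follows that, for $|x|$ in zone $i$,
\begin{equation}\label{eq:local}
f_\alpha(x)-f(|x|)\le\sum_{|l-i|\le1}a_l\{g_l(x)-|x|\},
\end{equation}
and that on the $i$th core, the left-hand side equals $a_i\{g_i(x)-|x|\}$.

\paragraph{Log-concave densities.} Take $N:=1\vee\lfloor(12\eps d)^{-1/2}\rfloor$, $\gamma:=1/(N\sqrt d)$ and $t_i:=de^{(i-1)\gamma}$. Then \eqref{eq:zones} holds if $N>1$. Let $p_0\propto e^{-f(|x|)}$ and $\tilde p_\alpha:=p_0e^{f(|x|)-f_\alpha(x)}$. We have $f(t)\ge t$ everywhere, and $f(t)\le t+C$ on $[d,de^{1/\sqrt d}]$. Comparison with the Gamma$(d,1)$ density shows that each core has $p_0$-mass at least $c/N$, and that $\int|x|^2p_0\le Cd^2$. Since $1\le a_i\le e$, \eqref{eq:local} and Lemma~\ref{lem:caps} give \eqref{eq:fano}. This settles the case $\nu(s)=1$. It also shows that \eqref{eq:fano2} holds with $N=1$ for every $\cP_s$ with $s\le0$.

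\paragraph{Heavier tails.} Let $s=-1/(d+\nu)$ with $\nu<1$. Take $t_1:=1$ and $\log(t_{i+1}/t_i):=\lambda a_i^d$, with $\lambda$ to be chosen. Define, with the same normalizing factor,
\[
p_0\propto\{1\vee f(|x|)\}^{-d-\nu}\one_{\{|x|\le t_{N+1}\}},\qquad\tilde p_\alpha\propto\{1\vee f_\alpha(x)\}^{-d-\nu}\one_{\{|x|\le t_{N+1}\}}.
\]
Then $p_\alpha\in\cP_s$. Both choices below satisfy \eqref{eq:zones}, $\log t_{N+1}\le1/\nu$ and $\gamma N\le1/\nu$, so $f^{-\nu}\asymp1$ on the zones. Up to bounded factors and normalization, $\log|X|$ under $p_0$ then has density $\{t/f(t)\}^d$ at $\log t$ on the zones, and mass $1/d$ on $(-\infty,0)$. We will check that
\begin{equation}\label{eq:check}
\text{each core has $p_0$-mass at least $c/N$},\qquad f(t)\le a_it\le Cf(t)\text{ on zone }i.
\end{equation}
Given this, \eqref{eq:local} yields $\delta_\alpha(x)\le Cd\sum_{|l-i|\le1}\{g_l(x/|x|)-1\}$ on zone $i$, and the bound for $i=1$ also holds on the unit ball. On the $i$th core, $\delta_\alpha=0$ where $g_i(x/|x|)=1$, and $\delta_\alpha\ge\eps/2$ where $g_i(x/|x|)\ge1+\eps/d$. So Lemma~\ref{lem:caps} gives \eqref{eq:fano}.

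\emph{Case 1: $\eps/\nu<e^{4d}$.} Put $\lambda:=1\wedge\sqrt{\eps/\nu}$ and $\gamma:=12\eps/\lambda$. Since $\log(1+\sqrt{\eps/\nu})\le3d\lambda$, it suffices to achieve $N\ge\lambda/(24\eps d)$. If $\gamma d>1$, then $N=1$ is enough, and the log-concave construction applies. Otherwise, take $N:=\lfloor1/(\gamma d)\rfloor$. Then $1\le\{f(t)/t\}^d\le a_N^d\le e$, and
\[
1/(24d)\le N\lambda\le\log t_{N+1}\le eN\lambda\le1/\nu.
\]
This gives \eqref{eq:check}.

\emph{Case 2: $\eps/\nu\ge e^{4d}$.} Put $\lambda:=de^d$, $\gamma:=12\eps$ and
\[
N:=\Bigl\lfloor\frac1{\gamma d}\log\frac{\gamma d}{\lambda\nu}\Bigr\rfloor\ge\frac{\log(\eps/\nu)}{24\eps d}.
\]
Then $\gamma N\le\log t_{N+1}\le\lambda e^{\gamma dN}/(\gamma d)\le1/\nu$. On zone $i\ge2$, we have
\[
a_it\ge f(t)\ge a_{i-1}(t-t_{i-1})\ge a_{i-1}t(1-1/d),
\]
and moreover $f(t)\ge a_it(1-1/d)$ once $t\ge dt_i$. Hence the integral of $\{t/f(t)\}^d$ with respect to $\log t$ is at most $4\lambda+4e^d\log d\le8\lambda$ over each zone, and at least $\lambda/3$ over each core. This gives \eqref{eq:check}, and completes the proof of Theorem~\ref{thm:s}(a).

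If $s\le-1/d$, then $\cP_s\supseteq\cP_{-1/(d+\nu)}$ for every $\nu>0$. Since $r_n(\nu)\to\infty$ as $\nu\to0$, part (b) follows from part (a).\qed

\end{document}
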